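# Randomly Labeled Data Certify Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

RATT (Garg et al., 2021) bounds the error of a classifier without a holdout set. It adds randomly labeled inputs to the training data and measures how well they are fit. The method is used with early-stopped stochastic gradient descent (SGD), where its validity rests on an unproved overfitting assumption. We show that this assumption is false. It fails for early-stopped linear least squares, and for a two-layer network with cross-entropy loss the bound can tend to zero while the true error exceeds 99%. We then prove that the assumption becomes true when fit is measured along the training trajectory. The result is a high-probability certificate, computed from one training run and unlabeled data, with remainder $5\sqrt{k\log(4/\delta)/m}$ for $k$ classes and $m$ random labels. It covers multi-pass minibatch SGD with momentum and weight decay on every smooth convex loss, and on smooth nonconvex losses with discounting in time. The remainder does not depend on the dimension, the norm of the iterates, a Lipschitz constant or the number of epochs. The proof rests on a concentration inequality for data-dependent functions that uses neither stability nor uniform convergence.

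## 1 Introduction

A generalization guarantee usually requires either an *a priori* restriction on the learner or labeled data that are kept out of training. Garg et al. (2021) proposed an alternative, Randomly Assign, Train and Track (RATT). Give random labels to some unlabeled inputs and train on them together with the clean data. Training on an example should only make the model more likely to fit it. So if the model rejects the wrong labels in its training set, it should also reject wrong labels on new inputs.

They proved this for exact minimizers of the 0-1 loss and, under a stability condition, for ridge regression run to convergence. Their deep learning experiments use early-stopped SGD, for which the key step is an assumption. They left two problems open: to prove that step for SGD on broader classes of models and losses, and to certify models that interpolate their training data.

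We first show that the step cannot be proved as stated (Theorem 1). With early stopping, including a mislabeled example can move the final prediction *away* from its assigned label. This can happen at so many examples that RATT certifies a classifier that is almost always wrong.

Our main result identifies the sense in which SGD does overfit (Theorem 2). Average the loss of each example over the steps at which SGD visits it, and call the example fit when this average is small. With high probability, wrong labels are then fit no more often in the population than in the training set, up to sampling error. The RATT bound follows, with one additional term that is computed from unlabeled data. It holds simultaneously for all classifiers, including the final iterate of a run that goes on to interpolate.

After many epochs, an iterate can depend strongly on each example, so the usual concentration arguments do not apply. We compare two runs of SGD on different datasets, however far apart the runs are. An energy inequality shows that the runs cannot each do worse than the other on all the examples that only they have seen. We then show that this deterministic property alone implies a Chernoff bound.

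The single-run guarantee has a limited reach in deep learning. It is valid for every loss with bounded Hessian, but under strong negative curvature it sees only the start of training. It is therefore suited to linear and kernel models, heads on frozen features, linearized fine-tuning and wide networks. For arbitrary networks and optimizers we give a version that needs two runs (Proposition 1). The paper is theoretical and reports no experiments.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{1,\dots,k\}$, and write $\mathcal E_{\mathcal D}(h)$ and $\mathcal E_S(h)$ for population and empirical classification error. The clean set $S$ consists of $n$ independent draws from $\mathcal D$. The set $\tilde S$ consists of further independent inputs with uniformly random labels. Its unobserved correctly labeled and mislabeled parts are $\tilde S_C$ and $\tilde S_M$. Training uses $S\cup\tilde S$. All spaces are standard Borel and all maps are measurable.

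For $k=2$ and $|\tilde S|=m$, the RATT bound for the trained classifier $f$ is

$$\mathcal E_{\mathcal D}(f)\le \mathcal E_S(f)+1-2\mathcal E_{\tilde S}(f)+O\big(\sqrt{\log(1/\delta)/m}\big).\tag{1}$$

For general algorithms it is derived from Assumption 1 of Garg et al., which says that with probability $1-\delta$,

$$\mathcal E_{\tilde S_M}(f)\le 1-\mathcal E_{\mathcal D}(f)+O\big(\sqrt{\log(1/\delta)/m}\big).\tag{2}$$

**SGD.** Each example receives a nonempty *schedule* $\omega\subseteq\{1,\dots,T\}$, drawn independently from a fixed law. The batch $B_t$ consists of the examples with $t\in\omega$. This includes full-batch descent, and it includes assigning each example to a random batch in every epoch. We write $z=(x,y,\omega)$. Each example also carries an independent uniform tag, so that examples are almost surely distinct.

The loss $\ell(w,z)$ is twice continuously differentiable in $w$, with

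$$-\rho I\preceq\nabla^2\ell(w,z)\preceq\beta I,\qquad \rho,\beta\ge0 .$$

Starting from $u_0=w_0$, chosen independently of the data, the iterates are

$$u_t=\mu u_{t-1}+(1-\mu)w_{t-1},\qquad (1+\lambda_t)\,w_t=w_{t-1}-\eta_t\sum_{z\in B_t}\nabla\ell(u_t,z).\tag{3}$$

The per-example steps $\eta_t>0$, weight decays $\lambda_t\ge0$ and momentum $\mu\in[0,1)$ are fixed in advance. For $\mu=0$ this is ordinary SGD. For $\lambda_t=0$, the sequence $u_t$ is the heavy-ball method.

## 3 RATT Can Fail with Early Stopping

**Theorem 1.** *Let $k=2$ and $m=\lfloor n/10\rfloor$. Consider either of the following settings:*

*(a) a linear model with squared loss, initialized at zero, and $p=1/50$;*

*(b) the two-layer linear network $f(x)=a\langle w,x\rangle$ with logistic loss, a suitable fixed initialization, and any $p\in(0,1)$.*

*There are a stopping time and distributions $\mathcal D_n$ with deterministic labels such that the following holds with probability tending to one. Gradient flow on the average loss over $S\cup\tilde S$ returns a classifier that predicts the true label at every training input and has*

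$$\mathcal E_{\mathcal D_n}(f)\ge p-o(1).$$

*The same holds for gradient descent with any sufficiently small constant step size.*

On this event $\mathcal E_S(f)=0$, $\mathcal E_{\tilde S_M}(f)=1$ and $\mathcal E_{\tilde S}(f)\to1/2$ in probability. Hence the right side of (1) tends to zero, and both (1) and (2) are false. The theorems that Garg et al. prove for exact minimizers are unaffected.

In the construction, every input has a private coordinate, whose weight accumulates the past residuals of that example. In (a), one subpopulation passes through a phase in which its predictions overshoot the wrong label. The accumulated residual then points toward the true label, whichever label was assigned. Training inputs receive this correction and new inputs do not. The full proof is in Appendix A.

## 4 Generalization Bound for RATT with SGD

Theorem 1 suggests that a certificate must look at the trajectory. Fix numbers $\kappa_t>0$ and give step $t$ the weight $\alpha_t=\eta_t\prod_{j<t}\kappa_j$. Let $s_t=\eta_t|B_t|$ be the step size applied to the average gradient of the batch. Call a run *admissible* if, for all $t\le T$,

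$$(\beta+2\rho)s_t\le2(1-\mu)(1-\mu\kappa_t),\qquad 4\rho s_t\le1+2\lambda_t-\kappa_t.\tag{4}$$

Admissibility is checked from the batch sizes. For ordinary SGD on a convex loss we may take $\kappa_t=1$, and (4) is the familiar condition $s_t\le2/\beta$. With weight decay we may instead take $\kappa_t=1+2\lambda_t$, which puts more weight on late steps.

For an example outside the training set, let $\ell_t(z)=\ell(w_t,z)$. For a training example, use the first-order estimate

$$\ell_t(z)=\ell(u_t,z)+\langle\nabla\ell(u_t,z),\,w_t-u_t\rangle-\rho\|w_t-u_t\|^2,$$

which lies below $\ell(w_t,z)$ by at most $(\beta/2+\rho)\|w_t-u_t\|^2$. Fix a nonincreasing function $\psi:\mathbb R\to[0,1]$ and define the *fit* of $z$ by

$$F(z)=\psi\left(\frac{\sum_{t\in\omega}\alpha_t\,\ell_t(z)}{\sum_{t\in\omega}\alpha_t}\right).$$

For cross-entropy, a natural choice is $\psi(v)=\mathbb 1[v<\log2]$. A label at a new input is then fit when the weighted geometric mean of its predicted probabilities exceeds $1/2$.

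From now on the size of $\tilde S$ is drawn from the Poisson distribution with mean $m\le n$. Put

$$F(S)=\frac1n\sum_{z\in S}F(z),\qquad F(\tilde S)=\frac1m\sum_{z\in\tilde S}F(z).$$

With expectations over a fresh $(x,y)\sim\mathcal D$ and a fresh schedule, put

$$W=\mathbb E\sum_{y'\ne y}F(x,y',\omega),\qquad U(h)=1-\mathbb E\,F(x,h(x),\omega).$$

Thus $W$ is the population rate at which wrong labels are fit, and $U(h)$ is the rate at which the predictions of $h$ are not fit. The term $U(h)$ involves no true labels, so fresh unlabeled inputs estimate it to any desired accuracy.

**Theorem 2.** *For every $\mathcal D$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If the run is admissible, then*

$$\min\{W,1\}\le kF(\tilde S)-F(S)+5\sqrt{\frac{k\log(4/\delta)}m},\tag{5}$$

*and, simultaneously for all classifiers $h$,*

$$\mathcal E_{\mathcal D}(h)\le kF(\tilde S)-F(S)+U(h)+5\sqrt{\frac{k\log(4/\delta)}m}.\tag{6}$$

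For $k=2$, the expression $2F(\tilde S)-F(S)$ is the main term of (1), with accuracy replaced by fit. With the choice of $\psi$ above, an input then contributes to $U(h)$ only if some iterate fails to prefer the label $h(x)$.

The theorem also compares two generalization gaps. Let $F(\mathcal D)$ and $F(\tilde{\mathcal D})$ be the population fit of true and of random labels, so that $kF(\tilde{\mathcal D})=F(\mathcal D)+W$. Whenever $W\le1$, as is always the case for $k=2$, inequality (5) reads

$$F(S)-F(\mathcal D)\le k\big[F(\tilde S)-F(\tilde{\mathcal D})\big]+5\sqrt{k\log(4/\delta)/m}.$$

The gap of SGD on real labels is thus at most $k$ times its gap on random labels, plus the remainder. The latter gap can be measured without any true labels.

The proof has three steps, with details in Appendix B. The first concerns an arbitrary learner. Suppose that each finite dataset $N$ determines a function $F_N$ with values in $[0,1]$. Two distinct datasets $N,N'$ form a *reversal* if

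$$F_N(z)<F_{N'}(z)\ \text{ for all }z\in N\setminus N',\qquad F_{N'}(z)<F_N(z)\ \text{ for all }z\in N'\setminus N.$$

In a reversal, every example seen by only one of the runs is fit strictly better by the other run.

**Lemma 1.** *Let $N$ be a Poisson process with finite nonatomic intensity $Q$. Let $\mathcal G$ be a family of datasets that contains no reversal. Then for every $r>0$,*

$$\mathbb E\left[\mathbb 1_{N\in\mathcal G}\exp\Big(\int(1-e^{-rF_N})\,dQ-r\sum_{z\in N}F_N(z)\Big)\right]\le1.\tag{7}$$

*Consequently, for $M,L>0$, with probability at least $1-e^{-L}$ either $N\notin\mathcal G$ or*

$$\min\Big\{\frac1M\int F_N\,dQ,\ 1\Big\}\le\frac1M\sum_{z\in N}F_N(z)+\sqrt{\frac{2L}M}.$$

For a fixed function, the exponential in (7) has mean exactly one. So in this direction, dependence on the data costs nothing. To prove the lemma, we let each candidate dataset thin a common Poisson process according to its own fit function. The left side of (7) is the expected number of datasets that reproduce themselves, and two such datasets would form a reversal.

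The second step is deterministic.

**Lemma 2.** *No two datasets on which the run (3) is admissible form a reversal.*

The third step subtracts the correctly labeled part of $\tilde S$, using the exchangeability argument of Garg et al.

**Lemma 3.** *Suppose values $F(z)\in[0,1]$ are assigned to the training examples by any rule that sees only the unordered set $S\cup\tilde S$. Let $M=m/k$ and $L>0$. With probability at least $1-3e^{-L}$,*

$$\frac1M\sum_{z\in\tilde S_M}F(z)\le kF(\tilde S)-F(S)+(2+\sqrt2)\sqrt{L/M}.$$

**Necessity of the reversal condition.** On a finite ground set, with $F_N$ taking values in $\{0,1\}$, the condition is an exact characterization. Given probabilities $p_z\le q_z$, let $P_N$ include each $z$ independently, with probability $p_z$ if $F_N(z)=1$ and $q_z$ otherwise. The analogue of (7) is that $\sum_NP_N(N)\le1$ for all $p\le q$. The counting argument of Lemma 1 proves this when there is no reversal. Conversely, let $N,N'$ be a reversal. Take $p=q=1$ on $N\cap N'$, take $p=q=0$ outside $N\cup N'$, and take $(p,q)=(0,1)$ elsewhere. Then $P_N(N)=P_{N'}(N')=1$, and the inequality fails.

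**Comparison with stability bounds.** Let the loss be convex and $G$-Lipschitz, with $\mu=\lambda_t=0$ and $s_t\le s\le2/\beta$. Gradient steps are then nonexpansive, so adding an example moves every iterate by at most $G\sum_{t\in\omega}\eta_t$ (Hardt et al., 2016). Its average loss therefore drops by at most

$$G^2\Big(\sum_{t\in\omega}\eta_t+\beta s^2/2\Big).$$

When this is small, wrong labels have nearly the same average loss inside and outside the training set. This worst-case quantity grows linearly with the number of epochs at a constant step size. Theorem 2 remains valid when it is large, and charges only for the memorization that actually occurred.

**Extension to neural networks.** Consider $f(x)=d^{-1/2}\sum_{j=1}^d\pm\varsigma(\langle w_j,x\rangle)$ with fixed signs, $\|x\|\le1$ and $|\varsigma'|,|\varsigma''|\le1$. Then $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le d^{-1/2}$, so the logistic loss has $\rho=d^{-1/2}$ and $\beta=1/4+d^{-1/2}$. Theorem 2 applies at every width, without a kernel approximation. The discount required by (4) is negligible while the sum of the step sizes is small compared with $\sqrt d$.

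**Extension to the interpolation regime.** Inequality (6) holds for all $h$ at once. After step $T$, training may therefore continue in any way, with or without the random labels, until it interpolates. The final classifier is certified through $U(h)$. This justifies the suggestion of Garg et al. to discard the random labels after the initial phase.

**Extension to arbitrary algorithms.** Some structure is needed if one sees only the output of a single run. Let the true labeling be a random function on a very large domain. Compare an algorithm that returns this labeling with one that returns it on the training inputs and its opposite elsewhere. The observations have the same law, while the errors are $0$ and nearly $1$. A second run removes this obstruction.

**Proposition 1.** *Let $F$ be as in Lemma 3. For example, $F(z)$ may indicate whether an arbitrary network, trained on a random shuffle of $S\cup\tilde S$, predicts the label of $z$. Let $h$ be trained by any algorithm on $S$ alone. Then (6) holds with probability at least $1-\delta$, with $U(h)$ replaced by*

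$$\frac km\sum_{z=(x,y)\in\tilde S:\ h(x)=y}\big(1-F(z)\big).$$

## 5 Discussion and Connections to Prior Work

**Guarantees for SGD.** Progressive validation certifies a single pass by its running loss (Blum et al., 1999; Cesa-Bianchi et al., 2004). Its martingale argument stops working once an example is reused. Theorem 2 can be read as a multi-pass counterpart, in which random labels measure the bias caused by reuse. Stability handles several passes (Hardt et al., 2016; Feldman and Vondrák, 2019), and Richards and Kuzborskij (2021) extend it to wide networks through weak convexity. Elmecker-Plakolm and Wicker (2026) verify stability on the sample by formal methods. These approaches need single examples to have small influence, which Lemma 1 does not require.

**Unlabeled data and random labels.** The protocol and the idea behind Lemma 3 are due to Garg et al. (2021). Transferring a bound between predictors through unlabeled data goes back at least to Kääriäinen (2005) and was recently developed by Bazinet et al. (2026). The term $U(h)$ and Proposition 1 use this idea. Pleiss et al. (2020) use margins averaged over training, together with deliberately mislabeled examples, as a heuristic for finding label errors. Theorem 1 parallels the finding of Patil et al. (2024) that generalized cross-validation, although consistent for ridge regression, fails for early-stopped gradient descent.

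**Other related work.** The optimism of the training loss of an exact minimizer is classical in expectation (Mak et al., 1999). Lemma 2 is a dissipativity argument in the spirit of Hu and Lessard (2017), and the auxiliary sequence for momentum is standard (Ghadimi et al., 2015). The reversal condition resembles the condition defining unique sink orientations (Szabó and Welzl, 2001). The counting proof of Lemma 1 is a Poisson analogue of change-of-variables formulas for anticipating shifts of Gaussian measures (Üstünel and Zakai, 2000).

## 6 Conclusion and Future Work

Early-stopped gradient descent need not overfit mislabeled data in the classification error of its last iterate. Under (4), SGD does overfit in the loss along its trajectory, and this suffices for a certificate without a holdout set. Three questions remain open. Is there an informative single-run guarantee for networks with strong negative curvature? Does Lemma 2 have an analogue for adaptive methods such as Adam? How large is $U(h)$ on standard benchmarks?

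## A Proofs from Section 3

**Reduction to a fixed system.** Independently draw a uniform label $y\in\{\pm1\}$, a type $c\in\{A,B\}$ with $\Pr(B)=p$, and a uniform index $J\in\{1,\dots,n^3\}$. Let $n'=n+m$. For vectors $v_A,v_B\in\mathbb R^2$ and a constant $\gamma>0$ chosen below, set

$$x=y\,\big(v_c,\ \sqrt{\gamma n'}\,e_J\big).$$

Write $f(x)=a\langle w,x\rangle$, with $a\equiv1$ in part (a). Write $w=(\theta,\ q/\sqrt{\gamma n'})$ with $q(0)=0$, and put $g_c=\langle\theta,v_c\rangle$. Let $\sigma=1$ for a correctly labeled example and $\sigma=-1$ for a mislabeled one.

With probability $1-O(1/n)$ the training indices are distinct. The coordinate $q_J$ of a training example then depends only on $(c,\sigma)$, and we call it $q_{c\sigma}$. The true margin $yf(x)$ equals $a(g_c+q_{c\sigma})$ at a training input. It equals $ag_c$ on all but an $O(n^{-2})$ fraction of the population.

For the margin loss $\varphi$, put $R_{c\sigma}=-\sigma\varphi'\big(\sigma a(g_c+q_{c\sigma})\big)$. Let $\pi_{c\sigma}$ be the empirical frequency of $(c,\sigma)$. Gradient flow is

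$$\dot\theta=a\sum_{c,\sigma}\pi_{c\sigma}R_{c\sigma}v_c,\qquad \dot q_{c\sigma}=\gamma aR_{c\sigma},\qquad \dot a=\sum_{c,\sigma}\pi_{c\sigma}R_{c\sigma}(g_c+q_{c\sigma}),$$

with the last equation omitted in (a). The frequencies converge in probability to a product law with $\mathbb E\sigma=b:=10/11$. For this limiting system we will find a time $T^*$ at which

$$a>0,\qquad g_A+q_{A\sigma}>0,\qquad g_B=0,\qquad \dot g_B>0,\qquad q_{B\sigma}>0\qquad(\sigma=\pm1).\tag{8}$$

Slightly before $T^*$, all four training margins are positive and $ag_B<0$. These strict inequalities survive small changes in $\pi$. They also survive Euler discretization with a small step, which is gradient descent. So (8) proves the theorem. Below we use that the system is also defined at $\gamma=0$ and that its solutions depend continuously on the parameters.

**Part (a).** Here $\varphi(v)=(1-v)^2/2$, so $R_{c\sigma}=\sigma-g_c-q_{c\sigma}$. Take $v_A=\frac57(10,1)$ and $v_B=5(-10,1)$. Since $p=1/50$,

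$$\mathbb E\,v_cv_c^\top=\operatorname{diag}(100,1),\qquad \mathbb E\,v_c=(6,\ 0.8).$$

At $\gamma=0$ the solution is $\theta(t)=b\,\big(0.06(1-e^{-100t}),\ 0.8(1-e^{-t})\big)$. Hence $g_A(t)>0$ for $t>0$, and

$$g_B(t)=b\,\big(1-4e^{-t}+3e^{-100t}\big).$$

This function crosses zero with positive derivative at a time $T_0$ within $10^{-6}$ of $\log4$. Using $g_B(T_0)=0$,

$$\int_0^{T_0}(-1-g_B)\,dt=-T_0+b\,\big(2.97\,(1-e^{-100T_0})-T_0\big)>0.05 .$$

For small $\gamma>0$ the crossing persists at a nearby time $T^*$. As $\gamma\to0$,

$$q_{B\sigma}(T^*)/\gamma\ \to\ \int_0^{T_0}(\sigma-g_B)\,dt>0\qquad(\sigma=\pm1).$$

Thus (8) holds for small $\gamma$.

**Part (b).** Here $R_{c\sigma}=\frac12\big[\sigma-\tanh\big(a(g_c+q_{c\sigma})/2\big)\big]$. Take

$$v_A=(1,0),\quad v_B=\varepsilon(1,-\zeta),\quad\gamma=\varepsilon^2,\quad a(0)=-\sinh\vartheta_0,\quad\theta(0)=(\cosh\vartheta_0,\ 1).$$

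At $\varepsilon=0$ the solution is $a=\sinh\vartheta$ and $\theta=(\cosh\vartheta,1)$, where

$$\vartheta(0)=-\vartheta_0,\qquad\dot\vartheta=\tfrac{1-p}2\big[b-\tanh(\tfrac12\sinh\vartheta\cosh\vartheta)\big].$$

For small $\vartheta_0>0$, the speed on $|\vartheta|\le2\vartheta_0$ is a positive constant times $1+O(\vartheta_0^2)$. So there is a first $T_0>0$ with $\int_0^{T_0}a\,dt=0$, and $\vartheta(T_0)=\vartheta_0(1+o(1))$ as $\vartheta_0\to0$. Put $\zeta_0=\cosh\vartheta(T_0)$ and

$$I=\int_0^{T_0}a^2(\cosh\vartheta-\zeta_0)\,dt .$$

As $\vartheta_0\to0$, the quantity $I$ is asymptotic to a positive multiple of $\int_{-\vartheta_0}^{\vartheta_0}\vartheta^2(\vartheta^2-\vartheta_0^2)\,d\vartheta<0$. Fix a small $\vartheta_0$ with $I<0$.

Since $a(T_0)>0$, for small $\varepsilon$ and $\zeta$ near $\zeta_0$ the function $t\mapsto\int_0^ta$ has a zero $T^*$ near $T_0$, continuous in $(\varepsilon,\zeta)$. As $\varepsilon\to0$, we have $g_B(T^*)/\varepsilon\to\zeta_0-\zeta$ uniformly in $\zeta$. By the intermediate value theorem, choose $\zeta=\zeta(\varepsilon)\to\zeta_0$ with $g_B(T^*)=0$.

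Because $\int_0^{T^*}a\,dt=0$, the assigned label cancels from the private weight:

$$q_{B\sigma}(T^*)=-\frac{\varepsilon^2}2\int_0^{T^*}a\tanh\big(a(g_B+q_{B\sigma})/2\big)\,dt .$$

Uniformly in time, $q_{B\sigma}=O(\varepsilon^2)$ and $g_B/\varepsilon\to\cosh\vartheta-\zeta_0$. Hence $q_{B\sigma}(T^*)/\varepsilon^3\to-I/4>0$. At $T^*$ we also have $\dot g_B/\varepsilon\to\dot\theta_1(T_0)>0$ and $g_A+q_{A\sigma}\to\zeta_0>0$. Thus (8) holds for small $\varepsilon$. ∎

## B Proofs from Section 4

We use two standard results.

*The Mecke equation* (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with finite nonatomic intensity $\Lambda$ and any function $G\ge0$,

$$\mathbb E\sum_{\text{distinct }\xi_1,\dots,\xi_j\in\Pi}G\big(\xi_1,\dots,\xi_j;\ \Pi\setminus\{\xi_1,\dots,\xi_j\}\big)=\int\mathbb E\,G(\xi_1,\dots,\xi_j;\ \Pi)\,d\Lambda^j .$$

*Hoeffding's inequality* (Hoeffding, 1963). Sample $K$ values without replacement from a finite population in $[0,1]$. Their mean falls more than $\sqrt{L/(2K)}$ below the population mean with probability at most $e^{-L}$.

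### B.1 Proof of Lemma 1

Put $\phi_N=e^{-rF_N}$. Let $\Pi$ be a Poisson process of pairs $(z,v)$, with intensity $Q$ times the uniform distribution on $[0,1]$. Its first coordinates are almost surely distinct. Call a subset $N$ of these coordinates *self-consistent* if $N\in\mathcal G$ and

$$z\in N\iff v\le\phi_N(z)\qquad\text{for every }(z,v)\in\Pi .$$

Suppose that $N\ne N'$ are both self-consistent. If $z\in N\setminus N'$, then $\phi_{N'}(z)<v\le\phi_N(z)$, so $F_N(z)<F_{N'}(z)$. The same holds with the roles exchanged, so $N,N'$ is a reversal. Hence there is at most one self-consistent set.

We count self-consistent sets with the Mecke equation. Fix $N=\{z_1,\dots,z_j\}$. Its own marks satisfy $v_i\le\phi_N(z_i)$ with probability $\prod_i\phi_N(z_i)$. An independent copy of $\Pi$ has no point under the graph of $\phi_N$ with probability $\exp(-\int\phi_N\,dQ)$. Therefore

$$\sum_{j\ge0}\frac1{j!}\int\mathbb 1_{N\in\mathcal G}\ \prod_{i=1}^j\phi_N(z_i)\ e^{-\int\phi_N dQ}\ dQ^j\ \le\ 1 .$$

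The Poisson process with intensity $Q$ has law $e^{-\int1\,dQ}\sum_jQ^j/j!$, so this inequality is (7).

For the consequence, concavity gives $1-e^{-rF}\ge(1-e^{-r})F$ for $F\in[0,1]$, and also $1-e^{-r}\ge r-r^2/2$. Write $\bar W=\min\{M^{-1}\int F_N\,dQ,\ 1\}$. By Markov's inequality, with probability at least $1-e^{-L}$ either $N\notin\mathcal G$ or

$$(r-r^2/2)\,M\bar W\le r\sum_{z\in N}F_N(z)+L .$$

Since $\bar W\le1$, this gives $\bar W\le M^{-1}\sum_{z\in N}F_N(z)+r/2+L/(rM)$. Take $r=\sqrt{2L/M}$. ∎

### B.2 Proof of Lemma 2

Take two admissible runs from the same initialization, and mark the quantities of the second with primes. In this proof $\ell_t$ and $\ell'_t$ are applied only to training examples of the respective run. Define

$$E_t=\sum_{z\in B_t\setminus B'_t}\big[\ell_t(z)-\ell(w'_t,z)\big]+\sum_{z\in B'_t\setminus B_t}\big[\ell'_t(z)-\ell(w_t,z)\big].$$

The function $\psi$ is nonincreasing. So in a reversal, every example of the symmetric difference makes a strictly positive total contribution to $\sum_t\alpha_tE_t$. It therefore suffices to prove

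$$\sum_{t=1}^T\alpha_tE_t\le0.\tag{9}$$

Put $\Delta_t=w_t-w'_t$ and $e_t=\Delta_t-(u_t-u'_t)$. Then $\Delta_0=e_0=0$, and (3) gives

$$e_t=\mu e_{t-1}+(\Delta_t-\Delta_{t-1}).\tag{10}$$

Fix $t$. Let $s=\max\{s_t,s'_t\}$, which satisfies (4), and let $c=\eta_t|B_t\cap B'_t|\le s$.

*Examples in only one batch.* For $z\in B_t\setminus B'_t$, the lower bound on the Hessian gives

$$\ell(w'_t,z)\ge\ell(u_t,z)+\langle\nabla\ell(u_t,z),\,w'_t-u_t\rangle-\tfrac\rho2\|w'_t-u_t\|^2 .$$

Since $\|w'_t-u_t\|^2\le2\|w_t-u_t\|^2+2\|\Delta_t\|^2$, it follows that

$$\ell_t(z)-\ell(w'_t,z)\le\langle\nabla\ell(u_t,z),\Delta_t\rangle+\rho\|\Delta_t\|^2 .$$

The symmetric inequality holds on $B'_t\setminus B_t$. Define

$$D_t=\eta_t\sum_{z\in B_t\setminus B'_t}\nabla\ell(u_t,z)-\eta_t\sum_{z\in B'_t\setminus B_t}\nabla\ell(u'_t,z).$$

Summing over both sets of examples gives

$$\eta_tE_t\le\langle D_t,\Delta_t\rangle+2(s-c)\rho\|\Delta_t\|^2.\tag{11}$$

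*Examples in both batches.* Integrate the Hessian along the segment from $u'_t$ to $u_t$. This gives a symmetric matrix $H$ with $-c\rho I\preceq H\preceq c\beta I$ and

$$\eta_t\sum_{z\in B_t\cap B'_t}\big[\nabla\ell(u_t,z)-\nabla\ell(u'_t,z)\big]=H(\Delta_t-e_t).$$

Completing the square,

$$\langle H(\Delta_t-e_t),\Delta_t\rangle=\big\langle H(\Delta_t-\tfrac{e_t}2),\,\Delta_t-\tfrac{e_t}2\big\rangle-\tfrac14\langle He_t,e_t\rangle\ \ge\ -2c\rho\|\Delta_t\|^2-\tfrac{c(\beta+2\rho)}4\|e_t\|^2.\tag{12}$$

*The energy inequality.* Subtracting the two updates (3) gives

$$D_t=\Delta_{t-1}-(1+\lambda_t)\Delta_t-H(\Delta_t-e_t).$$

Insert this into (11). Use (12) and the identity

$$2\langle\Delta_{t-1}-\Delta_t,\Delta_t\rangle=\|\Delta_{t-1}\|^2-\|\Delta_t\|^2-\|\Delta_t-\Delta_{t-1}\|^2 .$$

The result is

$$2\eta_tE_t\le\|\Delta_{t-1}\|^2-(1+2\lambda_t-4s\rho)\|\Delta_t\|^2-\|\Delta_t-\Delta_{t-1}\|^2+\tfrac{s(\beta+2\rho)}2\|e_t\|^2 .$$

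By (10) and convexity of the squared norm,

$$\|\Delta_t-\Delta_{t-1}\|^2\ge(1-\mu)\big(\|e_t\|^2-\mu\|e_{t-1}\|^2\big).$$

Set $V_t=\|\Delta_t\|^2+\mu(1-\mu)\|e_t\|^2$. The last two displays and (4) give

$$2\eta_tE_t\le V_{t-1}-\kappa_tV_t .$$

Multiply by $\prod_{j<t}\kappa_j$ and sum over $t$. The right side telescopes to $V_0-V_T\prod_{j\le T}\kappa_j\le0$. This proves (9). ∎

### B.3 Proof of Lemma 3

The two parts of $\tilde S$ are independent Poisson processes. The part $\tilde S_C$ has $K\sim\mathrm{Poisson}(M)$ points, each with the law of a clean example. Since $kF(\tilde S)=M^{-1}\sum_{z\in\tilde S}F(z)$, the claim is equivalent to

$$MF(S)-\sum_{z\in\tilde S_C}F(z)\le(2+\sqrt2)\sqrt{ML}.\tag{13}$$

This is trivial if $M<3L$. Otherwise, the Poisson Chernoff bounds give

$$M-\sqrt{2ML}\le K\le2M\le n$$

with probability at least $1-e^{-L}-(e/4)^M\ge1-2e^{-L}$. If $K=0$, the lower bound on $K$ already implies (13).

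For $K\ge1$, condition on $K$, on $\tilde S_M$ and on the unordered set $S\cup\tilde S_C$. This fixes all the values $F(z)$, and $\tilde S_C$ is a uniformly random subset of size $K$. Let $\bar F$ be the mean over $S\cup\tilde S_C$, and let $\bar F_C$ be the mean over $\tilde S_C$. Then $F(S)-\bar F_C=(1+K/n)(\bar F-\bar F_C)$. By Hoeffding's inequality, with probability at least $1-e^{-L}$,

$$K\big(F(S)-\bar F_C\big)\le(1+K/n)\sqrt{KL/2}\le2\sqrt{ML}.$$

Adding $(M-K)F(S)\le\sqrt{2ML}$ proves (13). ∎

### B.4 Proof of Theorem 2

Let $M=m/k$ and $L=\log(4/\delta)$. Condition on the initialization and on $S\cup\tilde S_C$, including schedules. The set $\tilde S_M$ is still a Poisson process. Its intensity $Q$ is nonatomic because of the tags, and for any function $G\ge0$,

$$\int G\,dQ=M\ \mathbb E\sum_{y'\ne y}G(x,y',\omega).$$

Let $F_N$ be the fit function of the run on $S\cup\tilde S_C\cup N$, and let $\mathcal G$ consist of those $N$ for which this run is admissible. By Lemma 2, $\mathcal G$ contains no reversal. The training examples form a $Q$-null set, so $\int F_{\tilde S_M}\,dQ=MW$. By Lemma 1, with probability at least $1-e^{-L}$ the run is inadmissible or

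$$\min\{W,1\}\le\frac1M\sum_{z\in\tilde S_M}F(z)+\sqrt{2L/M}.$$

Combine this with Lemma 3. The total failure probability is at most $4e^{-L}=\delta$, and $2+2\sqrt2<5$. This proves (5).

For every classifier $h$ and every fresh example,

$$\mathbb 1[h(x)\ne y]\le1-F(x,h(x),\omega)+\sum_{y'\ne y}F(x,y',\omega).$$

Taking expectations and using $\mathcal E_{\mathcal D}(h)\le1$ gives $\mathcal E_{\mathcal D}(h)\le U(h)+\min\{W,1\}$. This proves (6). ∎

### B.5 Proof of Proposition 1

Keep $M$ and $L$ as above. Let $Z$ count the examples of $\tilde S_M$ whose assigned label equals the prediction of $h$. Since $h$ is independent of $\tilde S$, given $h$ this count is Poisson with mean $M\mathcal E_{\mathcal D}(h)\le M$. So with probability at least $1-e^{-L}$,

$$M\mathcal E_{\mathcal D}(h)-\sqrt{2ML}\ \le\ Z\ \le\sum_{z\in\tilde S_M}F(z)+\sum_{z=(x,y)\in\tilde S:\ h(x)=y}\big(1-F(z)\big).$$

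Divide by $M$ and apply Lemma 3. ∎
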